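# Consistent Two-sample Pólya Tree Testing Without Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Pólya tree Bayes factors of Holmes, Caron, Griffin and Stephens for deciding between $H_0:F^{(1)}=F^{(2)}$ and $H_1:F^{(1)}\ne F^{(2)}$. Their consistency theorems concern trees cut at a fixed depth; we treat the infinite tree. If the Beta parameters at level $l$ equal $c\rho^l$, with $c\ge1$ and $\rho\ge1+10^{-9}$, the test with a fixed partition is consistent under the null uniformly over all distributions. It is also consistent against every alternative dominated by the centering distribution, and among nondecreasing sequences geometric growth is necessary and sufficient for this. The test with an empirical partition is always consistent under the null, and is consistent against every alternative if and only if the parameters tend to infinity. Under these conditions, both Bayes factors decay under the alternative at the exponential rate given by the Jensen–Shannon divergence.

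## 1 Introduction

Comparing two populations without a parametric model is a basic statistical task. From independent real-valued samples $\mathbf y^{(1)}\sim F^{(1)}$ and $\mathbf y^{(2)}\sim F^{(2)}$, one has to choose between
$$H_0:F^{(1)}=F^{(2)}\qquad\text{and}\qquad H_1:F^{(1)}\ne F^{(2)}.$$
Holmes et al. (2015), first posted in 2009, gave two Bayes factors for this problem based on Pólya tree priors (Lavine, 1992). The *subjective* test uses a fixed partition, and the *conditional* test uses the quantiles of the pooled data. Both can be computed without truncating the tree.

A Bayes factor for $H_0$ is consistent if it tends to infinity under $H_0$ and to zero under $H_1$. Holmes et al. proved this for the subjective test after truncating both the tree and the hypotheses at a fixed level. For the truncated conditional test they proved consistency under the null only. They left open the behaviour of the untruncated tests, and that of the conditional test under the alternative; the latter gap is also noted by Merchant et al. (2020). Soriano and Ma (2014) proved consistency for a more flexible tree model, but their theorem under the null again requires that the prior allow no differences below a fixed level.

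Here we remove the truncation and determine how fast the Beta parameters must grow. No smoothness, tail or entropy conditions are placed on the true distributions.

Section 2 fixes notation. Section 3 treats the subjective test and Section 4 the conditional test. Section 5 compares the results with other work, and Section 6 concludes. The proofs are in the Appendix.

## 2 Pólya tree Bayes factors

Let $G$ be a continuous, strictly increasing distribution function. Binary words $j$, of length $l(j)\ge0$, index the junctions of the tree. The sets $B_j$ with $l(j)=l$ are the $2^l$ quantile intervals of $G$, so that $B_j=B_{j0}\cup B_{j1}$. Under the prior, the conditional probabilities of $B_{j0}$ given $B_j$ are independent $\mathrm{Beta}(\alpha_{l(j)},\alpha_{l(j)})$ variables.

Sample $k\in\{1,2\}$ consists of the first $n^{(k)}$ terms of an iid sequence from $F^{(k)}$. As in Holmes et al., we assume that
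$$n=n^{(1)}+n^{(2)}\to\infty,\qquad n^{(k)}/n\to\beta_k\in(0,1).$$
Let $n_j^{(k)}$ count the observations of sample $k$ in $B_j$, and put $n_j=n_j^{(1)}+n_j^{(2)}$. Write
$$m_a(x,N)=E\{\theta^x(1-\theta)^{N-x}\},\qquad\theta\sim\mathrm{Beta}(a,a).$$
The Bayes factor for one common Pólya tree against two independent ones is
$$BF=\prod_jb_j,\qquad b_j=\frac{m_a(n_{j0},n_j)}{m_a(n_{j0}^{(1)},n_j^{(1)})\,m_a(n_{j0}^{(2)},n_j^{(2)})},\quad a=\alpha_{l(j)},$$
where the product runs over the whole infinite tree.

Put $\bar F=\beta_1F^{(1)}+\beta_2F^{(2)}$, and define the Jensen–Shannon divergence
$$I=\beta_1\mathrm{KL}(F^{(1)}\|\bar F)+\beta_2\mathrm{KL}(F^{(2)}\|\bar F).$$
It is at most $\log2$ and vanishes only under $H_0$.

## 3 Consistency of the subjective procedure

Throughout this section $1\le\alpha_0\le\alpha_1\le\cdots$.

### 3.1 Under the null

Suppose that $\alpha_{l+1}/\alpha_l\to\rho\in(1,\infty)$, and put $\lambda=2\rho$ and $\gamma=\log2/\log\lambda$. Define
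$$\tau(t)=\frac t{1+t},\qquad g(t)=\frac{\log(1+t)-\tau(t)}2,\qquad h(t)=g(\beta_1t)+g(\beta_2t)-g(t),$$
$$\Delta(t)=\sum_{l\in\mathbb Z}2^lh(t\lambda^{-l}),\qquad t>0.$$
An evenly split junction at level $l$ holding about $2\alpha_lt$ observations contributes roughly $h(t)$ to $\log BF$ on average. This is negative for small $t$, so the many deep junctions favour the wrong hypothesis. The function $\Delta$ records the balance over all levels.

**Theorem 3.1.** *Suppose that $\alpha_{l+1}/\alpha_l\to\rho\in(1,\infty)$ and $F^{(1)}=F^{(2)}=F$.*

*(a) If $\Delta(t)>0$ for all $t$, there is $\eta>0$ such that*
$$\inf_F\ \Pr\nolimits_F\{\log BF\ge\eta\log^2n\}\to1,$$
*where the infimum is over all distributions on $\mathbb R$. If $F$ is not singular with respect to $G$, then also $\Pr_F\{\log BF\ge n^{\gamma-\epsilon}\}\to1$ for every $\epsilon>0$.*

*(b) If $\Delta(t)<0$ for some $t$, then at $F=G$ we have $\log BF\to-\infty$ in probability along a subsequence.*

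*(c) The hypothesis of (a) holds for every $\beta_1$ when $\rho\ge1+10^{-9}$, and for every $\rho>1$ when $\beta_1=1/2$. For each $\beta_1\neq1/2$, the hypothesis of (b) holds when $\rho$ is close enough to $1$.*

**Proof.** See Appendix. ∎

For comparison, the truncated log Bayes factor is at most of order $\log n$. Part (c) shows that some margin above $\rho=1$ is needed; we have not optimized it.

### 3.2 Under the alternative

We say that the parameters *grow geometrically* if
$$\text{for some integer }r\ge1,\qquad\alpha_{l+r}\ge2\alpha_l\quad\text{for all }l.\tag{1}$$

**Theorem 3.2.** *The following are equivalent.*

*(i) Condition (1) holds.*

*(ii) $BF\to0$ in probability for all distinct $F^{(1)},F^{(2)}\ll G$.*

*(iii) $n^{-1}\log BF\to-I$ almost surely for all $F^{(1)},F^{(2)}\ll G$.*

**Proof.** See Appendix. ∎

### 3.3 Prior specification

The two theorems combine to give a simple prescription.

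**Corollary 3.3.** *Let $\alpha_l=c\rho^l$ with $c\ge1$ and $\rho\ge1+10^{-9}$, and let $G$ be normal. The untruncated subjective test is consistent under every null distribution, and against every pair of distinct distributions with Lebesgue densities.*

The customary choice $\alpha_l=c(l+1)^2$ does not satisfy (1).

No choice of parameters extends Theorem 3.2 to all alternatives. Let both distributions be supported on two points $y_0\in B_0$ and $y_1\in B_1$, with masses at least $1/3$. By Lemma 1 below, the root contributes at least $-n\{I+o(1)\}$ to $\log BF$, and every other contribution is nonnegative.

Suppose that $\alpha_l\to\infty$, and take $n=\lceil C\alpha_l\rceil$ with $C=4/\min_k\beta_k$. With probability tending to one, the level $l$ junction containing $y_0$ contributes at least $\alpha_l/9$. Consistency therefore fails when $0<I<1/(9C)$. If instead $\alpha_l$ is bounded, the same lemma gives $BF=\infty$ for large $n$. The conditional procedure avoids this difficulty.

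## 4 Consistency of the conditional procedure

Rank the pooled data, breaking ties uniformly at random. A junction at level $l$ whose word has binary value $v$ now holds the observations with ranks in $(vn2^{-l},(v+1)n2^{-l}]$.

Let $P_j$ be the hypergeometric law of $n_{j0}^{(1)}$ given $n_j$, $n_j^{(1)}$ and $n_{j0}$ under $H_0$. Let $P_{j,\xi}(x)\propto P_j(x)e^{\xi x}$ be the extended hypergeometric law. Put $Q_j=E\,P_{j,\xi}$, where $\xi=\operatorname{logit}\theta-\operatorname{logit}\theta'$ and $\theta,\theta'$ are independent $\mathrm{Beta}(\alpha_{l(j)},\alpha_{l(j)})$ variables. The conditional Bayes factor of Holmes et al. is
$$\widetilde{BF}=\prod_j\tilde b_j,\qquad\tilde b_j=P_j(n_{j0}^{(1)})/Q_j(n_{j0}^{(1)}).$$

**Theorem 4.1.** *Let $(\alpha_l)$ be any positive sequence.*

*(a) Under every null distribution, $\log\widetilde{BF}/\log n\to\infty$ almost surely.*

*(b) If $\alpha_l\to\infty$, then $n^{-1}\log\widetilde{BF}\to-I$ almost surely for every pair $F^{(1)},F^{(2)}$.*

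*(c) If $\alpha_l\not\to\infty$, there are distinct $F^{(1)},F^{(2)}$ with bounded densities for which $\widetilde{BF}\to\infty$ in probability along a subsequence.*

**Proof.** See Appendix. ∎

In particular, the conditional test with its original parameters $c(l+1)^2$ is strongly consistent for every $c>0$, with no assumption on the two distributions.

## 5 Discussion and related work

Ma and Wong (2011) and Chen and Hanson (2014) extend the Pólya tree approach by coupling the trees and by estimating the centering distribution, respectively. Our results concern the original construction.

The usual argument through Kullback–Leibler support (Walker et al., 2004) does not separate the two models under $H_0$, since both can approximate the truth. Under $H_1$ it requires a support condition, whereas Theorem 3.2 allows $\mathrm{KL}(F^{(k)}\|G)=\infty$. Geometrically growing parameters were used for density estimation by Barron et al. (1999) and Castillo (2017).

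The exponent $I$ is not new. It is the rate of the likelihood ratio between the true pair and the closest null. The change of measure that bounds the exponent in Theorem 4.1 follows Bahadur (1967), and Hájek (1974) showed that ranks lose nothing on this scale. Jiang et al. (2017) obtain a mutual information exponent for a Bayes factor based on random slicing, and Ramdas (2026) studies optimal growth for two-sample tests by betting. Our contribution is to identify the parameter sequences for which the two Pólya tree tests attain $I$.

Under the null, Merchant et al. (2020) derive polynomial growth for a cross-validation log Bayes factor, assuming smooth densities with power-law tails. Theorem 3.1(a) needs no such assumptions. The Fourier expansion used for Theorem 3.1(c) is the standard Mellin treatment of harmonic sums (Flajolet et al., 1995).

## 6 Conclusions

Both tests are consistent on the infinite tree when their parameters are suitably chosen. Consistency against the alternatives considered here is equivalent to geometric growth for the subjective test, and to divergence for the conditional test.

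Theorem 3.1 does not decide the boundary case $\min\Delta=0$, and it assumes that $\alpha_{l+1}/\alpha_l$ has a limit. We have also kept $G$ and $(\alpha_l)$ fixed, so data-dependent choices of these remain to be studied.

## Appendix: Proofs

The letters $c,C$ denote positive constants that may change between appearances. For $p,q\in[0,1]$, $\mathrm{KL}(p\|q)$ is the divergence between Bernoulli laws. We use the following published results.

- *Prékopa (1973).* Integrating a log-concave function over one variable gives a log-concave function.
- *Dubins and Savage (1965).* If adapted variables $X_i$ have conditional means $E_i$ and conditional variances $V_i$, then for $x,\delta>0$,
$$\Pr\Big\{\sum_{i\le m}X_i\le\sum_{i\le m}(E_i-\delta V_i)-x\text{ for some }m\Big\}\le\frac1{1+\delta x}.$$
- *McDiarmid (1989).* If changing one of $n$ independent arguments changes $Z$ by at most $s$, then $\Pr(|Z-EZ|\ge x)\le2e^{-2x^2/(ns^2)}$.
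- *Vatutin and Mikhailov (1982).* A hypergeometric variable from a population of size $N$ has the law of a sum of at most $N$ independent Bernoulli variables.

Junctions are listed level by level, and "the past" means the counts at earlier junctions. For the fixed partition, given the past, the $n_{j0}^{(k)}$ are independent binomial variables with sizes $n_j^{(k)}$ and probabilities $\theta_j^{(k)}=F^{(k)}(B_{j0}\mid B_j)$. We set $\theta_j^{(k)}=1/2$ on null cells.

### A single junction

Consider a junction with parameter $a\ge1$, where $x_k$ of the $N_k$ observations from sample $k$ go left. Put
$$A=2a-1,\quad d_k=2x_k-N_k,\quad q_k=x_k/N_k,\quad u_k=N_k/A,\quad\tau_k=\tau(u_k).$$
The same symbols without a subscript refer to the pooled data, and terms with $N_k=0$ are omitted. Let
$$L=\sum_kN_k\mathrm{KL}(q_k\|q)=\min_\theta\sum_kN_k\mathrm{KL}(q_k\|\theta).$$
By the chain rule, $n^{-1}\sum_{l(j)<\kappa}L_j$ is the empirical mutual information between the sample label and the level $\kappa$ cell. Hence
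$$\sum_jL_j\le n\log2.\tag{2}$$

Set $\psi(x,N)=\log\{2^Nm_a(x,N)\}$, so that $\log b=\psi(x,N)-\sum_k\psi(x_k,N_k)$. Adding one observation changes $\psi$ by $\log\{2(a+x')/(2a+N)\}$, where $x'\in\{x,N-x\}$. The absolute change is therefore at most
$$\log\{1+N/(2a)\}.\tag{3}$$
Thus $\sum_j|\log b_j|\le n^2\sum_l\alpha_l^{-1}$, which is finite under (1).

Let
$$\phi(z)=\tfrac12\sum_\pm(1\pm z)\log(1\pm z)=\sum_{i\ge1}\frac{z^{2i}}{2i(2i-1)}.$$
Stirling's formula gives $\log\Gamma(s+\frac12)=s\log s-s+\frac12\log2\pi+O(1/s)$ for $s\ge\frac12$. Apply this to $\Gamma(a+x)$ and $\Gamma(a+N-x)$, and the usual form to $\Gamma(A+N+1)$. Uniformly in $x$ and $N$, we obtain
$$\psi(x,N)=(A+N)\,\phi\Big(\frac d{A+N}\Big)-\tfrac12\log(1+u)+O(1/A).\tag{4}$$

**Lemma 1.** *Let $w(u)=\min(u,u^{-1/2})$.*

*(i) We have $\log b\ge-L$. For fixed $a$, $\log b=-L+O(\log(N+1))$.*

*(ii) With $C$ absolute, $|\log b|\le Cu+w(u)\sum_kd_k^2/N_k+L\,1\{u\ge1\}$.*

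*(iii) If all observations go the same way, then $b\ge1$. If in addition $N_1,N_2\ge a$, then $\log b\ge a/9$.*

**Proof.** We may assume $N_1,N_2\ge1$, since otherwise $b=1$ and $L=0$.

(i) Let $\Phi_N(q)=Ee^{-N\mathrm{KL}(q\|\theta)}$ with $\theta\sim\mathrm{Beta}(a,a)$. Then
$$b=e^{-L}\,\frac{\Phi_N(q)}{\Phi_{N_1}(q_1)\Phi_{N_2}(q_2)}.$$
The divergence is jointly convex and the Beta density is log-concave, so $\Phi_N$ is log-concave by Prékopa's theorem. Together with Jensen's inequality this gives
$$\prod_k\Phi_{N_k}(q_k)\le\prod_k\Phi_N(q_k)^{N_k/N}\le\Phi_N(q).$$
For any fixed $a>0$, Stirling's formula gives $\log\Phi_N(x/N)=O(\log(N+1))$ uniformly in $x$. This proves the second claim.

(ii) Put $v=d/(A+N)=\tau d/N$. The convex function $\phi$ lies above its tangent at $v$, so
$$(A+N)\phi(v)-\sum_k(A+N_k)\phi\Big(\frac{d_k}{A+N_k}\Big)\le A\{v\phi'(v)-\phi(v)\}=-\frac A2\log(1-v^2).$$
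By convexity, $-\log(1-v^2)\le-(d/N)^2\log(1-\tau^2)$. Also
$$-\log(1-\tau^2)=\log\{1+u^2/(1+2u)\}\le\min(u^2,\sqrt u).$$
Since $d^2/N\le\sum_kd_k^2/N_k$ and $1/A\le u$, formula (4) gives the upper bound on $\log b$. For the lower bound use (i) when $u\ge1$. When $u<1$, use (4) and $0\le\phi(z)\le z^2$.

(iii) Direct calculation gives
$$b=\prod_{i=0}^{N_2-1}\Big\{1+\frac{aN_1}{(a+i)(2a+N_1+i)}\Big\}.$$
If $N_1,N_2\ge a$, each of the $\lceil a\rceil$ factors with $i<a$ is at least $9/8$. ∎

**Lemma 2.** *Let $x_k\sim\mathrm{Binomial}(N_k,\theta)$ independently. Put $z=2\theta-1$ and $S=Az^2\tau_1\tau_2$. With $C$ absolute,*
$$E\log b\ge g(u_1)+g(u_2)-g(u)+\tfrac12S-\tfrac12z^2\tau-C\min(u,A^{-1/2}),$$
$$\operatorname{Var}\log b\le4S+C\tau.$$
*If $z=0$, then $E\log b=g(u_1)+g(u_2)-g(u)+O(\min(u,A^{-1/2}))$.*

**Proof.** Assume $N\ge1$. Put
$$\sigma^2=N\theta(1-\theta),\qquad\mu_\pm=\tfrac12(A+N)(1\pm\tau z),\qquad\ell(y)=(1+y)\log(1+y)-y.$$
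We have the identity
$$(A+N)\phi\Big(\frac d{A+N}\Big)=N\frac{\phi(\tau z)}\tau+(d-Nz)\phi'(\tau z)+W,\qquad W=\sum_\pm\mu_\pm\,\ell\Big(\pm\frac{x-N\theta}{\mu_\pm}\Big).$$
For $y\ge-1$ we have $0\le\ell(y)\le y^2$ and $|\ell(y)-y^2/2|\le|y|^3/2$. Moreover $E(x-N\theta)^4\le3\sigma^4+\sigma^2$, and hence $E|x-N\theta|^3\le\sigma^2(3\sigma^2+1)^{1/2}$. Finally $\mu_\pm\ge A/2$, and
$$\nu:=\sum_\pm\frac{\sigma^2}{\mu_\pm}=\frac{\tau(1-z^2)}{1-\tau^2z^2}\in[\tau(1-z^2),\tau].$$
These bounds give $EW=\nu/2+O(\tau A^{-1/2})$ and $EW^2\le C\tau$. The same holds for each sample separately.

By (4),
$$\log b=\tfrac12\log\frac{(1+u_1)(1+u_2)}{1+u}+D_0+T+W-W_1-W_2+O(1/A),$$
where
$$D_0=\sum_kN_k\Big\{\frac{\phi(\tau z)}\tau-\frac{\phi(\tau_kz)}{\tau_k}\Big\},\qquad T=\sum_k(d_k-N_kz)\{\phi'(\tau z)-\phi'(\tau_kz)\}.$$
Note that
$$z^2\sum_kN_k(\tau-\tau_k)=S\,\frac{2+u}{1+u}\in[S,2S].$$
The power series of $\phi$ therefore gives $D_0\ge S/2$, and $D_0=0$ when $z=0$.

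Next, $ET=0$, and $T=0$ when $|z|=1$. For $|z|<1$, the Cauchy–Schwarz inequality gives
$$\{\phi'(\tau z)-\phi'(\tau_kz)\}^2=\Big(\int_{\tau_k}^\tau\frac{z\,ds}{1-s^2z^2}\Big)^2\le z^2(\tau-\tau_k)\int_0^1\frac{ds}{(1-sz^2)^2}=\frac{z^2(\tau-\tau_k)}{1-z^2}.$$
As $\operatorname{Var}d_k=N_k(1-z^2)$, it follows that $\operatorname{Var}T\le2S$.

Both $1/A$ and $\tau A^{-1/2}$ are at most $\min(u,A^{-1/2})\le2\tau$. Collecting the terms proves the lemma. ∎

### Summing over the tree

In this subsection and the next, $\alpha_{l+1}/\alpha_l\to\rho>1$, so (1) holds. Let $F$ be the common distribution, and put
$$A_l=2\alpha_l-1,\qquad t_j=nF(B_j)/A_{l(j)},\qquad z_j=2\theta^{(1)}_j-1.$$
For a fixed $K\ge1$, call $j$ *heavy* if $t_j\ge K$. For large $n$, the heavy junctions form a finite subtree containing the root. Let $J$ be their number.

At each level with $2^lA_l\le\sqrt n$, some junction has $t_j\ge\sqrt n$. There are at least $c\log n$ such levels, so $J\to\infty$ uniformly in $F$.

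Exactly $J+1$ junctions are non-heavy children of heavy junctions. We call them *boundary* junctions. The subtrees $\mathcal T_i$ rooted at them partition the non-heavy junctions. Define
$$\Gamma_R=\sup_l\sum_{s\ge R}A_l/A_{l+s},$$
which is finite and tends to zero as $R\to\infty$. The sum of $t_j$ over generations $R,R+1,\ldots$ of any $\mathcal T_i$ is at most $K\Gamma_R$. Consequently
$$\sum_j\min(t_j,\delta)\le\delta J+(J+1)\inf_R(2^R\delta+K\Gamma_R)\le\varepsilon(\delta)J,\tag{5}$$
where $\varepsilon(\delta)$ does not depend on $F$ or $n$, and tends to zero as $\delta\to0$.

We shall also use the elementary facts that $|h(t)|\le\log(1+t)\le t$, and that $h(t)=\frac12\log t+O(1)$ as $t\to\infty$.

**Lemma 3.** *Suppose that $\Delta>0$. There are constants $K,M,C$ such that, for all $F$ and all $n\ge KA_0$,*
$$\sum_j\{h(t_j)+Mz_j^2\tau(t_j)^2\}\ge U-C,\qquad\text{where}\quad U:=\sum_{j\text{ heavy}}h(t_j)\ge J.$$

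**Proof.** The function $\Delta$ is continuous and satisfies $\Delta(\lambda t)=2\Delta(t)$, so $\Delta(t)\ge ct^\gamma$. Hence
$$V(t):=\sum_{s\ge0}2^sh(t\lambda^{-s})\ge ct^\gamma-\sum_{s\ge1}2^{-s}\log(1+t\lambda^s)\to\infty\quad\text{as }t\to\infty.$$
Choose $K$ so that $h\ge1$ on $[K,\infty)$ and $V\ge2$ on $[K/(2\lambda),\infty)$. Then choose $R$ so that $K\Gamma_R\le\frac12$ and $K\sum_{s\ge R}\rho^{-s}\le\frac12$.

Passing from a junction $j$ at level $l$ to a child multiplies $t_j$ by $(1\pm z_j)A_l/(2A_{l+1})$. When $|z_j|\le\delta_0$ and $l\ge l_0-1$, this factor can be made arbitrarily close to $1/\lambda$ by taking $\delta_0$ small and $l_0$ large. In particular we make it at least $1/(2\lambda)$.

Every $\mathcal T_i$ satisfies $\sum_{j\in\mathcal T_i}h(t_j)\ge-K\Gamma_0$. For a boundary junction $i$ with $l(i)\ge l_0$, let $\mathcal N_i$ consist of its parent and generations $0,\ldots,R-1$ of $\mathcal T_i$. There are two cases.

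*Case 1: $|z_j|\le\delta_0$ throughout $\mathcal N_i$.* Then $K/(2\lambda)\le t_i<K$. By uniform continuity of $h$ on $[0,K]$, we can fix $\delta_0$ and $l_0$ so that the sum of $h(t_j)$ over the first $R$ generations is within $1$ of $\sum_{s<R}2^sh(t_i\lambda^{-s})$. Each of the two remaining tails is at most $\frac12$ in absolute value. Thus
$$\sum_{j\in\mathcal T_i}h(t_j)\ge V(t_i)-2\ge0.$$

*Case 2: $|z_j|>\delta_0$ for some $j\in\mathcal N_i$.* Select such a $j$ of least level. Then $t_j\ge K(2\lambda)^{-R}$, so $Mz_j^2\tau(t_j)^2\ge2K\Gamma_0$ for a suitable constant $M$. A junction is selected by at most two boundary junctions. These terms therefore cover the losses of all subtrees in Case 2.

At most $2^{l_0}$ boundary junctions have level below $l_0$. The lemma follows with $C=2^{l_0}K\Gamma_0$. ∎

### Proof of Theorem 3.1

**Replacing counts by their means.** Write $u_{jk}=n_j^{(k)}/A_{l(j)}$ and $u_j=u_{j1}+u_{j2}$. If $Au$ is binomial with mean $Av$, then
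$$E|\log(1+u)-\log(1+v)|\le\min(2v,A^{-1/2}).$$
Indeed, the difference is at most $u+v$, and also at most $|\sqrt u-\sqrt v|\le|u-v|/\sqrt v$.

We have $Eu_j=t_j$ and $Eu_{jk}=t_jn^{(k)}/n$. Let the functions $f_j(u_1,u_2)$ be uniformly Lipschitz in the three quantities $\log(1+u_1)$, $\log(1+u_2)$ and $\log(1+u_1+u_2)$. Then
$$E\sum_j|f_j(u_{j1},u_{j2})-f_j(\beta_1t_j,\beta_2t_j)|\le C\sum_j\min\big(t_j,\,A_{l(j)}^{-1/2}+|n^{(1)}/n-\beta_1|\big)=o(J)\tag{6}$$
uniformly in $F$. For the last step, fix $\delta>0$. When $n$ is large, the second argument of the minimum exceeds $\delta$ only at a bounded number of junctions, so (5) applies.

By Jensen's inequality we also have
$$E\sum_j\min(u_j,A_{l(j)}^{-1/2})=o(J).\tag{7}$$
Both $g(u)$ and $\tau(u)$ are 1-Lipschitz functions of $\log(1+u)$.

**Part (a).** Take $K$ and $M$ from Lemma 3. Fix $\delta\in(0,1/16]$, and put $M'=(M+1/\delta)/(\beta_1\beta_2)$. Let $E_j$ and $V_j$ be the mean and variance of $\log b_j$ given the past. By the Dubins–Savage inequality, with probability at least $1-(1+\delta^2J)^{-1}$,
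$$\log BF\ge\sum_j(E_j-\delta V_j)-\delta J.$$

With the absolute constant $C$ of Lemma 2, define
$$f_j(u_1,u_2)=g(u_1)+g(u_2)-g(u)+M'z_j^2\tau(u_1)\tau(u_2)-(z_j^2/2+C\delta)\tau(u),\qquad u=u_1+u_2.$$
In Lemma 2 we have $S/2-4\delta S\ge S/4$, and $A_l/4\ge M'$ at all but finitely many levels. Therefore
$$\sum_j(E_j-\delta V_j)\ge\sum_jf_j(u_{j1},u_{j2})-C\sum_j\min(u_j,A_{l(j)}^{-1/2})-C_\delta.$$
The inequalities
$$\tau(\beta_kt)\ge\beta_k\tau(t),\qquad\tau(t)\le\min(t,\delta)+\tau(t)^2/\delta,\qquad\delta\tau(t)\le\min(t,\delta)$$
show that
$$f_j(\beta_1t,\beta_2t)\ge h(t)+Mz_j^2\tau(t)^2-(C+1)\min(t,\delta).$$

Now apply (5), (6), (7) and Lemma 3. Uniformly in $F$, with probability tending to one,
$$\log BF\ge U-\{(C+1)\varepsilon(\delta)+\delta\}J-o_P(J).$$
Choose $\delta$ so that the expression in braces is below $1/4$. Since $U\ge J$, we obtain $\inf_F\Pr_F(\log BF\ge U/2)\to1$. At least $c\log n$ junctions have $t_j\ge\sqrt n$, so $U\ge c\log^2n$. This proves the first assertion.

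Let $B_l(y)$ be the level $l$ cell containing $y$. By martingale convergence, $2^lF(B_l(y))$ converges $G$-almost everywhere to the density of the absolutely continuous part of $F$. If that part is nonzero, then for all large $l$ at least $c2^l$ cells have mass at least $c2^{-l}$. These cells are heavy when $2^lA_l\le cn/K$. Since $2^lA_l=\lambda^{l+o(l)}$, we get $U\ge J\ge n^{\gamma-o(1)}$.

**Part (b).** At $F=G$ every $z_j$ vanishes. Take $K=1$. Lemma 2 and (5) give $E\sum_jV_j=O(J)$. By Chebyshev's inequality, the last part of Lemma 2, (6) and (7),
$$\log BF=\sum_{l\ge0}2^lh\Big(\frac n{2^lA_l}\Big)+o_P(J).$$
Let $n=\lfloor t2^mA_m\rfloor$ with $m\to\infty$, so that $J=O(2^m)$. After division by $2^m$, the term with $l=m+s$ converges to $2^sh(t\lambda^{-s})$. Its absolute value is at most $t2^{-\lfloor s/r\rfloor}$ for $s\ge0$, and at most $C2^s|s|$ for $s<0$. By dominated convergence, $2^{-m}\log BF\to\Delta(t)$ in probability. This proves (b).

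**Part (c).** Let $D(t)=\sum_{l\in\mathbb Z}2^lg(t\lambda^{-l})$, so that $\Delta(t)=D(\beta_1t)+D(\beta_2t)-D(t)$. The function $D$ is strictly increasing, and $D(\lambda t)=2D(t)$. If $\beta_1=1/2$, then $\Delta(t)=D(\rho t)-D(t)>0$.

For general $\beta_1$ it suffices that $D(t)/t$ be strictly decreasing. We show that $D(t)-tD'(t)>0$.

The function $t^{-\gamma}D(t)$ is periodic in $\log t$, with period $\log\lambda$. Since $g'(t)=t/\{2(1+t)^2\}$, integration by parts gives
$$\int_0^\infty g(t)t^{-s-1}dt=\frac{\pi(1-s)}{2s\sin\pi s},\qquad0<\operatorname{Re}s<1.$$
With $\omega=2\pi/\log\lambda$ and $s_m=\gamma+\mathrm im\omega$, the Fourier series is therefore
$$D(t)=\frac\pi{2\log\lambda}\sum_{m\in\mathbb Z}\frac{1-s_m}{s_m\sin\pi s_m}\,t^{s_m}.\tag{8}$$
The coefficients decay exponentially, and passing to $D-tD'$ multiplies the $m$th term by $1-s_m$.

Suppose first that $\rho\le4$, so that $\omega\ge3$. For $m\neq0$ we have $|1-s_m|^2/|s_m|\le2\omega|m|$ and $|\sin\pi s_m|\ge e^{\pi\omega|m|}/3$. Thus
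$$\frac{(1-\gamma)^2}{\gamma\sin\pi\gamma}\ge\frac{1-\gamma}\pi,\qquad\sum_{m\ne0}\Big|\frac{(1-s_m)^2}{s_m\sin\pi s_m}\Big|\le13\,\omega e^{-\pi\omega}.$$
As $1-\gamma=\log\rho/\log(2\rho)$, the term $m=0$ dominates in both of the following ranges.

| Range of $\rho$ | $\omega$ | $(1-\gamma)/\pi$ | $13\omega e^{-\pi\omega}$ |
|---|---|---|---|
| $[1+10^{-9},\,1.01]$ | $\ge8.9$ | $>4\times10^{-10}$ | $<10^{-10}$ |
| $[1.01,\,4]$ | $\ge3$ | $>4\times10^{-3}$ | $<3.2\times10^{-3}$ |

Now let $\rho\ge4$, so that $\lambda\ge8$. Write $D(t)-tD'(t)=\sum_l2^lg_1(t\lambda^{-l})$, where
$$g_1(t)=\tfrac12\{\log(1+t)-\tau(t)-\tau(t)^2\}.$$
From $g_1'(t)=t(t-1)/\{2(1+t)^3\}$ we get $g_1(t)\ge-t^2/4$ and $g_1(t)\ge g_1(1)>-0.03$. Also $g_1$ increases on $[1,\infty)$, and $g_1(3)>0$.

By scaling we may take $t\in[3,3\lambda)$. The terms with $l\le0$ are positive, and the term $l=-1$ is at least $g_1(24)/2>0.3$. The term $l=1$ exceeds $-0.06$. The terms with $l\ge2$ sum to at least $-9/(\lambda^2-2)>-0.15$. The total is positive.

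Finally, the Fourier coefficients of $t^{-\gamma}\Delta(t)$ are those in (8) multiplied by $\beta_1^{s_m}+\beta_2^{s_m}-1$. As $\rho\downarrow1$, the coefficient with $m=0$ tends to zero. The coefficient with $m=1$ has a nonzero limit unless $\beta_1$ and $\beta_2$ are both powers of $1/2$, which forces $\beta_1=1/2$. No Fourier coefficient of a nonnegative function exceeds its mean in modulus. So for $\beta_1\ne1/2$ and $\rho$ near $1$, $\Delta$ takes negative values. ∎

### Proof of Theorem 3.2

Clearly (iii) implies (ii).

**(i) implies (iii).** Put $\bar\theta_j=\bar F(B_{j0}\mid B_j)$ and
$$I_\kappa=\sum_k\beta_k\sum_{l(j)<\kappa}F^{(k)}(B_j)\,\mathrm{KL}(\theta_j^{(k)}\|\bar\theta_j).$$
This is the divergence $I$ computed on the level $\kappa$ cells. The cells generate the Borel sets, so $I_\kappa\uparrow I$. For fixed $\kappa$, Lemma 1(i), the law of large numbers and (2) give
$$n^{-1}E\sum_{l(j)<\kappa}\log b_j\to-I_\kappa.\tag{9}$$

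For the deeper junctions, put $z_j^{(k)}=2\theta_j^{(k)}-1$ and $u_j=n_j/A_{l(j)}$, where $A_l=2\alpha_l-1$. Given the past,
$$E(d_k^2/N_k)\le1+N_k(z_j^{(k)})^2,\qquad EL_j\le2+\sum_kN_k\mathrm{KL}(\theta_j^{(k)}\|\bar\theta_j).$$
The second bound uses the minimum in the definition of $L$, together with
$$E\,\mathrm{KL}(q_k\|\bar\theta_j)-\mathrm{KL}(\theta_j^{(k)}\|\bar\theta_j)=E\,\mathrm{KL}(q_k\|\theta_j^{(k)})\le1/N_k,$$
which follows from $\mathrm{KL}\le\chi^2$. Since $w(u)\le u$ and $1\{u\ge1\}\le u$, Lemma 1(ii) yields
$$E|\log b_j|\le E\Big[Cu_j+\sum_kn_j^{(k)}\big\{w(u_j)(z_j^{(k)})^2+\mathrm{KL}(\theta_j^{(k)}\|\bar\theta_j)\big\}\Big].$$

Along any branch, $u_j$ is nonincreasing, and by (1) it is at least halved every $r$ levels. The sum of $w(u_j)$ along a branch is therefore at most $Cr$, whatever the data.

Let $z_l^{(k)}(y)$ be the value of $z_j^{(k)}$ at the cell $B_l(y)$. Summing along the branch of each observation, we obtain
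$$\limsup_n\frac1nE\sum_{l(j)\ge\kappa}|\log b_j|\le C\sum_{l\ge\kappa}\frac1{A_l}+Cr\sum_k\int\sup_{l\ge\kappa}z_l^{(k)}(y)^2\,dF^{(k)}(y)+I-I_\kappa.\tag{10}$$
Because $F^{(k)}\ll G$, the sequence $2^lF^{(k)}(B_l(y))$ has a finite positive limit for $F^{(k)}$-almost every $y$. The ratio of its consecutive terms is $1\pm z_l^{(k)}(y)$, so $z_l^{(k)}(y)\to0$. By dominated convergence, the right side of (10) tends to zero as $\kappa\to\infty$. With (9), this gives $n^{-1}E\log BF\to-I$.

By (3) and (1), changing one observation changes $\log BF$ by at most
$$4\sum_l\log(1+n/\alpha_l)=O(\log^2n).$$
McDiarmid's inequality and the Borel–Cantelli lemma now give (iii).

**(ii) implies (i).** Suppose that (1) fails. Its failure for $r=i+8^i$, together with monotonicity, gives levels $l_i\ge i$ such that $\alpha_{l_i+8^i}<2\alpha_{l_i}$.

Let $j_i$ be the word $1^{i-1}0$, extended by zeros to length $l_i$. The cells $B_{j_i}$, $i\ge1$, are disjoint. Let $j_i'$ be $j_i$ followed by $8^i$ further zeros, and define
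$$F^{(1)}=\sum_{i\ge1}2^{-i}G(\cdot\mid B_{j_i'0}),\qquad F^{(2)}=\sum_{i\ge1}2^{-i}G(\cdot\mid B_{j_i'1}).$$
These distributions are distinct and dominated by $G$.

Take $n=\lceil4^i\alpha_{l_i}\rceil$. With probability tending to one, each sample has at least $2\alpha_{l_i}$ observations in $B_{j_i}$. All of them go left at the $8^i$ junctions leading to $j_i'$. Apply Lemma 1(iii) at those junctions, and Lemma 1(i) and (2) at the others. This gives
$$\log BF\ge8^i\alpha_{l_i}/9-n\log2\to\infty,$$
so (ii) fails. ∎

### Proof of Theorem 4.1

Attach an independent uniform variable $\zeta$ to each observation $Y$, use it to break ties, and put $Y^*=\bar F(Y-)+\zeta\bar F(\{Y\})$. The ranks are almost surely those of the $Y^*$. If $Y\sim\bar F$, then $Y^*$ is uniform and $Y=\bar F^{-1}(Y^*)$. So under $F^{(k)}$, $Y^*$ has density $(dF^{(k)}/d\bar F)\circ\bar F^{-1}$, and $I$ is unchanged. We may thus assume that $\bar F$ is uniform on $(0,1)$.

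Under $H_0$ the labels are in uniformly random order, so $n_{j0}^{(1)}$ has law $P_j$ given the past. Let
$$r_j=\sum_x\{P_j(x)Q_j(x)\}^{1/2}\le1.$$
Both $1/\widetilde{BF}$ and $\prod_j(\tilde b_j^{-1/2}/r_j)$ have null mean one. By Markov's inequality,
$$\Pr\nolimits_0(\widetilde{BF}\le y)\le\epsilon\sqrt y+\Pr\nolimits_0\Big(\prod_jr_j>\epsilon\Big).\tag{11}$$

Let $X\sim P_j$ have mean $\mu$ and variance $\sigma^2$, and put $\Lambda(\xi)=\log Ee^{\xi(X-\mu)}$. The Bernoulli representation gives $\sigma^2e^{-|\xi|}\le\Lambda''(\xi)\le n_j/4$. Hence
$$\Lambda(\xi)\le n_j\xi^2/8\ \text{ for all }\xi,\qquad\Lambda(\xi)\ge\sigma^2\xi^2/6\ \text{ for }|\xi|\le1.\tag{12}$$

**Part (a).** Fix $j$, and suppose that $\sigma\ge144$. Let
$$\mathcal E=\{x:|x-\mu|\le\sigma^{3/2}\},\qquad\xi_0=12\sigma^{-1/2}.$$
Chebyshev's inequality gives $P_j(\mathcal E^c)\le1/\sigma$. The laws $P_{j,\xi}$ increase stochastically in $\xi$. So for $\xi\ge\xi_0$, (12) gives
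$$P_{j,\xi}(\mathcal E)\le P_{j,\xi_0}(X-\mu\le\sigma^{3/2})\le e^{12\sigma-24\sigma}.$$
The same bound holds for $\xi\le-\xi_0$. As $\xi$ has a bounded density, $Q_j(\mathcal E)\le C\sigma^{-1/2}$. Therefore
$$r_j\le P_j(\mathcal E^c)^{1/2}+Q_j(\mathcal E)^{1/2}\le C\sigma^{-1/4}.$$

Now fix $\kappa$. Each $n_j^{(1)}$ is hypergeometric, and so is a sum of independent Bernoulli variables. Outside an event of probability $Ce^{-cn}$, all ratios $n_j^{(1)}/n_j$ with $l(j)<\kappa$ are therefore bounded away from $0$ and $1$. In that case $\sigma^2\ge cn$ at each of these junctions. By (11), for any $s>0$,
$$\Pr\nolimits_0(\widetilde{BF}\le n^s)\le Cn^{s/2-(2^\kappa-1)/8}+Ce^{-cn}.$$
This is summable for large $\kappa$, and (a) follows from the Borel–Cantelli lemma.

**Part (b).** Let $R_n$ be the likelihood ratio of the true law of the data to its law under the common distribution $\bar F$. Under the true law, $(R_n\widetilde{BF})^{-1}$ has mean at most one. So almost surely it is at most $n^2$ for all large $n$. Since $n^{-1}\log R_n\to I$,
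$$\liminf n^{-1}\log\widetilde{BF}\ge-I\quad\text{almost surely}.$$

For the reverse bound, fix $\kappa$ so large that $\alpha_l\ge1$ for $l\ge\kappa$. The extended hypergeometric probability is a product of two binomial probabilities divided by a probability. For $l(j)<\kappa$, Stirling's formula thus gives
$$Q_j(x_1)\ge\prod_k\binom{N_k}{x_k}m_a(x_k,N_k)\ge n^{-C},\qquad P_j(x_1)\le n^Ce^{-L_j}.$$
By the Glivenko–Cantelli theorem, $n^{-1}\sum_{l(j)<\kappa}L_j\to I_\kappa$ almost surely, where $I_\kappa\uparrow I$ is now computed on the dyadic intervals of $(0,1)$. Hence
$$\limsup n^{-1}\sum_{l(j)<\kappa}\log\tilde b_j\le-I_\kappa.\tag{13}$$

At a deeper junction, (12) and the symmetry of $\xi$ give
$$1/\tilde b_j=Ee^{\xi(x_1-\mu)-\Lambda(\xi)}\ge Ee^{-n_j\xi^2/8}.$$
The variance $v_l$ of $\xi$ at level $l$ is four times the trigamma function at $\alpha_l$. So $v_l<7$ for $l\ge\kappa$, and $v_l\to0$.

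The density of $\xi$ is symmetric and log-concave, and $\Pr(|\xi|\le4)\ge1/2$. It follows that $\Pr(|\xi|\le n_j^{-1/2})\ge n_j^{-1/2}/8$ when $n_j\ge1$. This bound and Jensen's inequality give
$$\log\tilde b_j\le\min\{\log(10\sqrt{n_j}),\ n_jv_{l(j)}/8\}.$$

Fix $K\ge2$. By the first bound, the levels $l\geq\kappa$ with $2^l\le n/K$ contribute at most $Cn(\log K)/K$. There are at most $1+\log_2K$ levels with $n/K<2^l<n$, and by the second bound they contribute at most $o(n)$. At all later levels $n_j\le1$ and $\tilde b_j=1$.

Combine these bounds with (13), and let $K$ and $\kappa$ tend to infinity. This gives $\limsup n^{-1}\log\widetilde{BF}\le-I$.

**Part (c).** Suppose that $\alpha_l\le a_*$ for infinitely many $l$, and take $n=2^{l+2}$ along these levels. Each of the $n/4$ junctions at level $l$ holds four observations. Call such a junction *balanced* if two of them come from each sample. At a balanced junction,
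$$P_j(1)=\frac23,\qquad Q_j(1)=E\,\frac2{2+\cosh\xi}.$$
The density of $\xi$ is at most $4^{-a}\Gamma(2a)/\Gamma(a)^2$, which is bounded for $0<a\le a_*$. Thus $Q_j(1)\le2/3-c$, and so $r_j\le e^{-c}$ for some $c>0$.

If the labels were independent, each equal to $1$ with probability $n^{(1)}/n$, the number of balanced junctions would be binomial. It would then be at least $cn$ outside an event of exponentially small probability. Conditioning on the label total multiplies probabilities by at most $n+1$, so the same is true under $H_0$.

By (11), there is therefore $c_0>0$ such that
$$\Pr\nolimits_0(\widetilde{BF}\le e^{c_0n})\le e^{-c_0n}$$
for all large $n$ in the subsequence. Let $F^{(1)}$ be uniform on $(0,1)$, and let $F^{(2)}\ne F^{(1)}$ have a density on $(0,1)$ bounded by $e^{c_0/2}$. Under this pair, the same event has probability at most $e^{-c_0n/2}$. ∎
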